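# The minimax rate of trend estimation for time series under moment and cumulant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend of bounded total variation is observed in noise with summable covariances and summable fourth-order cumulants. Neumann and Leucht (2025) obtained the risk bound $O(n^{-2/3}\log n)$ for this problem. We show that the minimax rate is $n^{-2/3}(\log n)^{1/3}$. The lower bound holds for stationary noise whose mixed moments up to order five are those of Gaussian white noise. We also determine the minimax rate for every moment order $p\ge2$ and every growth exponent $H\in(0,1)$ of the partial sums of the noise. One wavelet estimator, which uses no information about the noise, attains all these rates.

## 1. Introduction

We study how accurately a trend of bounded total variation can be recovered from $n$ observations of a time series when only a few moments of the errors are controlled. For independent Gaussian errors the optimal mean squared error is of order $n^{-2/3}$. It is attained by wavelet shrinkage and by least squares with a total variation penalty, but not by linear methods; see Donoho and Johnstone (1998) and Mammen and van de Geer (1997). Delyon and Juditsky (1996) and Averkamp and Houdré (2005) carried Gaussian rates for wavelet estimators over to non-Gaussian noise, and Wang (1996) found the rates for fractional Gaussian noise. For sparse vectors, Comminges et al. (2021) showed that polynomial tails make the optimal rates slower.

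The closest work is Neumann and Leucht (2025), where the errors are only required to have summable covariances and fourth-order cumulants. Their Theorem 4.1 bounds the risk of a thresholded Haar estimator by $O(n^{-2/3}\log n)$. Their Theorem 4.2 removes the logarithm if the noise coefficients have a common majorant with finite fourth moment. Their lower bound concerns a single resolution level of a sequence model, so it does not decide whether a logarithm is needed for trend estimation.

We show that exactly the factor $(\log n)^{1/3}$ is needed. Section 2 states the assumptions and explains the origin of this factor. Section 3 provides two abstract tools: a lower bound, and an oracle inequality for a data-driven threshold which holds for every realization of the noise. The basis is described in Section 4.1, and the matching bounds follow in Section 4.2. There we also show that the estimator of Neumann and Leucht does lose a full logarithm. Section 4.3 gives the minimax rates for other moment orders and for long memory. In Section 4.4 we prove that, for one fixed stationary error process, the loss over $n^{-2/3}$ can occur infinitely often but only at rare sample sizes. Section 4.5 treats a partially linear model. The proofs are in Section 5 and rely on lemmas from Section 6.

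## 2. Assumptions and an overview of the results

We observe
$$Y_t=m_0(x_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
at non-random points $x_1<\dots<x_n$. Only the order of these points matters, so we identify a function with its vector of values $f=(f_1,\dots,f_n)$. An *interval* is a finite set of consecutive integers. We put $\|f\|_n^2=n^{-1}\sum_tf_t^2$ and $\mathrm{TV}(f;A)=\sum_{t:\,t,t+1\in A}|f_{t+1}-f_t|$, and omit $A$ if it is $\{1,\dots,n\}$.

The assumptions of Neumann and Leucht (2025) are as follows, with $C_0,C_1>0$ and $C_2\ge0$.

**(A1)** $\mathrm{TV}(m_0)\le C_0$.

**(A2)**

- (i) $E\varepsilon_t=0$,
- (ii) $\sup_s\sum_t|\operatorname{cov}(\varepsilon_s,\varepsilon_t)|\le C_1$,
- (iii) $\sup_s\sum_{t,u,v}|\operatorname{cum}(\varepsilon_s,\varepsilon_t,\varepsilon_u,\varepsilon_v)|\le C_2$.

For weights $|a_t|\le1$, the expansion of moments into cumulants gives, under (A2),
$$E\Big(\sum_{t\in A}a_t\varepsilon_t\Big)^2\le C_1|A|,\qquad E\Big(\sum_{t\in A}a_t\varepsilon_t\Big)^4\le3C_1^2|A|^2+C_2|A|.\tag{2.1}$$
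Thus (A2) implies the case $p=4$, $H=1/2$ of the next condition, in which $p\ge2$, $0<H<1$ and $\sigma>0$.

**(A3)** $E\varepsilon_t=0$, and $E\big|\sum_{t\in A}\varepsilon_t\big|^p\le(\sigma|A|^H)^p$ for every interval $A$.

For an estimator $\widetilde m$ and a law $P$ of the errors, let
$$R_n(\widetilde m,P)=\sup\big\{E\|\widetilde m-m_0\|_n^2:\ \mathrm{TV}(m_0)\le C_0\big\}.$$
Our main result is that, for all sufficiently large $n$,
$$\frac{\rho_n}{256}\ \le\ \inf_{\widetilde m}\ \sup_{P:\,\text{(A2)}}R_n(\widetilde m,P)\ \le\ 191\,\rho_n,\qquad \rho_n:=\Big(\frac{C_0C_1}{n}\Big)^{2/3}(\log n)^{1/3}.\tag{2.2}$$
The numerical constants have not been optimized.

Here is an informal explanation, ignoring constants. A pulse of length $\ell$ and height $\lambda/\ell$ has variation $\lambda/\ell$ and sum of squares $\lambda^2/\ell$. A trend of variation $C_0$ made of such pulses therefore has squared norm $C_0\lambda/n$, whatever the lengths are. The bound (2.1) allows the noise to contain the same pulses, with variation $nC_1^2/\lambda^3$ at each of about $\log n$ dyadic lengths. So the noise can imitate the trend when $\lambda^3=nC_1^2\log n/C_0$, which gives $\rho_n$. The main task is to realize all these lengths in one process without violating (A2)(iii).

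## 3. Reconstruction of sparse signals under arbitrary dependence

We begin with a lower bound. Proposition 3.1 of Neumann and Leucht (2025) uses one three-point law both as the prior and as the noise distribution. The following version of that idea needs no independence between coordinates.

**Proposition 3.1.** *Suppose that $\theta+Z+U$ is observed, where $\theta\in\Theta\subseteq\mathbb R^n$ and $E\|Z\|_n^2<\infty$. Let $G$ be an event such that $Z\in\Theta$ on $G$, $E[Z1_G]=0$, and $(Z,1_G)$ is independent of $U$. Then every estimator $\widetilde\theta$ satisfies*
$$\sup_{\theta\in\Theta}E\|\widetilde\theta-\theta\|_n^2\ge\tfrac12P(G)\,E\big[\|Z\|_n^21_G\big].$$

For the upper bound, consider finitely many numbers $z_k=\theta_k+e_k$ with weights $\mu_k>0$. Write $\mu\{|z|>u\}=\sum_k\mu_k1(|z_k|>u)$. Suppose that, for some $W>0$,
$$\mu\{|\theta|>u\}\le W/u\qquad\text{for all }u>0.\tag{3.1}$$
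A *rule with threshold* $h\ge0$ is any rule such that
$$\widehat\theta_k=0\ \text{ if }|z_k|\le h,\qquad|\widehat\theta_k-z_k|\le h,\qquad|\widehat\theta_k|\le|z_k|.$$
Hard and soft thresholding are examples. We choose the threshold as the highest level at which the data clearly contradict (3.1):
$$\widehat h=\sup\big(\{0\}\cup\{u>0:\ \mu\{|z|>u\}>4W/u\}\big).\tag{3.2}$$
The false discovery rate threshold of Abramovich et al. (2006) is also a crossing point of a tail count. Its boundary comes from the noise distribution, whereas the one in (3.2) comes from the signal class.

**Theorem 3.1.** *Assume (3.1), and put $D(\lambda)=\sum_k\mu_ke_k^21(|e_k|>\lambda)$.*

*(i) A rule with threshold $2\lambda>0$ satisfies $\sum_k\mu_k(\widehat\theta_k-\theta_k)^2\le18W\lambda+9D(\lambda)$.*

*(ii) A rule with threshold $\widehat h$ satisfies*
$$\sum_k\mu_k(\widehat\theta_k-\theta_k)^2\le\inf_{\lambda>0}\{54W\lambda+63D(\lambda)\}.$$

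## 4. Main results

### 4.1. A Haar basis for an arbitrary sample size

A *dyadic block* is an interval $\{(k-1)2^j+1,\dots,k2^j\}$ with $j\ge0$. Large $j$ thus corresponds to coarse scales. Let $\mathcal I_n$ be the set of dyadic blocks in $\{1,\dots,n\}$ of length at least two. Let $\mathcal B_n$ be the set of maximal dyadic blocks in $\{1,\dots,n\}$. These form a partition and have distinct lengths, so $|\mathcal B_n|\le1+\log_2n$.

For $I\in\mathcal I_n$, let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The vectors $1_B$ and $\chi_I$ form an orthogonal basis of $\mathbb R^n$. With $d_I(f)=\sum_t\chi_I(t)f_t$ and the block means $\bar f_B$, we have
$$n\|f\|_n^2=\sum_{B\in\mathcal B_n}|B|\bar f_B^{\,2}+\sum_{I\in\mathcal I_n}\frac{d_I(f)^2}{|I|}.\tag{4.1}$$

The next lemma is a discrete Haar version of the weak-type estimates of Cohen et al. (2003). It is closely related to Lemma 4.1 of Neumann and Leucht (2025).

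**Lemma 4.1.** *For $f\in\mathbb R^n$ and $u>0$,*
$$|d_I(f)|\le\frac{|I|}2\mathrm{TV}(f;I),\qquad\sum_{I\in\mathcal I_n:\ |d_I(f)|>u}\frac1{|I|}\le\frac{\mathrm{TV}(f)}u.$$

### 4.2. A rate-optimal estimator of the trend function

Let $z_I$ be the point of $[-C_0|I|/2,\,C_0|I|/2]$ nearest to $d_I(Y)$. Obtain $\widehat\theta_I$ from $z_I$ by hard or soft thresholding at the level (3.2), with $\mu_I=1/|I|$ and $W=C_0$. Our estimator is
$$\widehat m_n=\sum_{B\in\mathcal B_n}\bar Y_B1_B+\sum_{I\in\mathcal I_n}\widehat\theta_I\frac{\chi_I}{|I|}.$$
Its only input besides the data is $C_0$. We also consider the estimator $\check m_n$ of the same form which thresholds $d_I(Y)$ directly at $K(n\log n)^{1/3}$, for any fixed $K>0$. It does not use $C_0$.

By Lemma 4.1, the coefficients $\theta_I=d_I(m_0)$ satisfy (3.1), and $|z_I-\theta_I|\le\min\{|d_I(\varepsilon)|,C_0|I|\}$. Hence (4.1) and Theorem 3.1(ii) give, for every $P$ and every $\lambda>0$,
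$$R_n(\widehat m_n,P)\le\frac1n\sum_{B\in\mathcal B_n}|B|E\bar\varepsilon_B^{\,2}+\frac{54C_0\lambda}n+\frac{63}n\sum_{I\in\mathcal I_n:\,|I|>\lambda/C_0}\frac{E\big[d_I(\varepsilon)^21(|d_I(\varepsilon)|>\lambda)\big]}{|I|}.\tag{4.2}$$

In our basis, the majorization condition of Neumann and Leucht takes the following form.

**(A2′)**

- (i) $\sum_B|B|E\bar\varepsilon_B^{\,2}+\sum_{|I|>n^{2/3}}E[d_I(\varepsilon)^2]/|I|=O(n^{1/3})$.
- (ii) A fixed random variable $\zeta\ge0$ with $E\zeta^4<\infty$ is stochastically larger than $|I|^{-1/2}|d_I(\varepsilon)|$ whenever $|I|\le n^{2/3}$.

**Theorem 4.1.** *(i) Under (A2), for all $n\ge2$,*
$$R_n(\widehat m_n,P)\le117\Big(\frac{C_0}n\Big)^{2/3}\big(3C_1^2\log_2n+C_2\big)^{1/3}+\frac{C_1(1+\log_2n)}n.$$

*(ii) Under (A2), $R_n(\check m_n,P)=O(n^{-2/3}(\log n)^{1/3})$, uniformly in $P$.*

*(iii) Under (A2′), $R_n(\widehat m_n,P)=O(n^{-2/3})$.*

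Part (ii) amounts to enlarging the thresholds of Neumann and Leucht by the factor $(\log n)^{1/3}$. The next theorem shows that no better rate is possible, even if the law of the errors is known. Together with part (i), it proves (2.2).

**Theorem 4.2.** *For every $n\ge n_0(C_0,C_1)$ there is a strictly stationary process $(\varepsilon_t)$, with law $P_n$, which has the following properties.*

*(i) Its mixed moments up to order five are those of independent $N(0,C_1)$ variables. In particular, (A2) holds with $C_2=0$.*

*(ii) $Ee^{u\varepsilon_t}\le e^{C_1u^2}$ for $|u|\le8/C_0$.*

*(iii) $\inf_{\widetilde m}R_n(\widetilde m,P_n)\ge\rho_n/256$.*

By (ii), the logarithmic factor persists when the individual errors have exponential tails.

We add two negative results. Let $\widehat m_n^{NL}$ be the estimator of Neumann and Leucht. If $n$ is a power of two, their basis agrees with ours. In our normalization they threshold $d_I(Y)$ at $Kn^{1/3}$ if $|I|\le n^{2/3}$, and keep the other coefficients. Further, let $\mathcal S$ be the class of laws with $E\exp(\sum_ta_t\varepsilon_t)\le\exp(C_1\sum_ta_t^2/2)$ for all $a\in\mathbb R^n$. These laws satisfy (A2′) uniformly.

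**Proposition 4.1.** *(i) For every $K>0$ there is $c>0$ such that, for all large powers of two $n$,*
$$\sup_{P:\,\text{(A2)}}R_n(\widehat m_n^{NL},P)\ge c\,n^{-2/3}\log n.$$

*(ii) Suppose that one sequence of estimators $\widetilde m_n$ satisfies $\sup_{P\in\mathcal S}R_n(\widetilde m_n,P)=o(\rho_n)$ for every $C_0$. Then, at $m_0=0$,*
$$n^{2/3}(\log n)^{-1/3}\sup_{P:\,\text{(A2)}}E\|\widetilde m_n\|_n^2\longrightarrow\infty.$$

Part (i) shows that the estimator had to be changed. Part (ii) shows that an estimator must use some information on $C_0$ if it is to be rate-optimal under both (A2) and (A2′), as $\widehat m_n$ is.

### 4.3. Other moment orders and long memory

Put $r_n=C_0\lambda_n/n$, where
$$\lambda_n=\begin{cases}\sigma\,(n\sigma/C_0)^{H/(2-H)},&pH>2,\\ \sigma\,(n\sigma\log n/C_0)^{H/(2-H)},&pH=2,\\ C_0\,(n\sigma^p/C_0^p)^{1/(1+p-pH)},&pH<2.\end{cases}$$

**Theorem 4.3.** *There are constants $0<c<C<\infty$, depending only on $p$ and $H$, such that for $n\ge n_0(p,H,\sigma,C_0)$,*
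$$c\,r_n\le\inf_{\widetilde m}\sup_{P:\,\text{(A3)}}R_n(\widetilde m,P)\le\sup_{P:\,\text{(A3)}}R_n(\widehat m_n,P)\le C\,r_n.$$
*The lower bound is attained by a strictly stationary process. If (A3) is replaced by (A2)(i) and (ii), the same holds with $r_n=C_0(C_1/n)^{1/2}$.*

The estimator does not depend on $p$, $H$ or $\sigma$. For $H=1/2$, the rate is $n^{-p/(p+2)}$ if $2\le p<4$, $n^{-2/3}(\log n)^{1/3}$ if $p=4$, and $n^{-2/3}$ if $p>4$. For $pH>2$, the rate $n^{-(2-2H)/(2-H)}$ is the one known for smoothness one under fractional Gaussian noise with long memory (Wang, 1996). So (A3) guarantees the Gaussian rate if and only if $p>2/H$.

### 4.4. A fixed error sequence

The least favorable law in Theorem 4.2 depends on $n$. Suppose now that the errors are the first $n$ terms of one infinite sequence with law $P$. Then stationarity makes a difference.

**Theorem 4.4.** *(i) There is a sequence satisfying (A2) such that $\inf_{\widetilde m}R_n(\widetilde m,P)\ge\rho_n/1024$ for all large $n$.*

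*(ii) There is a strictly stationary sequence satisfying (A2) such that $\inf_{\widetilde m}R_n(\widetilde m,P)\ge\rho_n/256$ for infinitely many $n$.*

*(iii) For every strictly stationary sequence satisfying (A2),*
$$\sup_{N\ge2}\ \frac1{\log N}\sum_{n=2}^N\frac1n\big(n^{2/3}R_n(\widehat m_n,P)\big)^3<\infty.$$

By (iii) and Markov's inequality, the sample sizes with $R_n(\widehat m_n,P)>Mn^{-2/3}$ have upper logarithmic density $O(M^{-3})$. By (ii), such exceptional sample sizes cannot be avoided.

### 4.5. A partially linear model

Let $Y=X\gamma^0+m_0+\varepsilon$. Suppose that $X$ has a fixed number of columns and uniformly bounded entries, that $n^{-1}X^TX$ has a positive definite limit, and that $X^Tm_0=0$. This includes the model with a linear trend and a seasonal component in Neumann and Leucht (2025), where the bound $O_P(n^{-2/3}\log n)$ is obtained. Let $\widehat\gamma$ be the least squares estimator, and compute $\widehat m_n$ from $Y-X\widehat\gamma$.

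**Proposition 4.2.** *Under (A1) and (A2), $E\|\widehat m_n-m_0\|_n^2=O(n^{-2/3}(\log n)^{1/3})$.*

## 5. Proofs of the main results

**Proof of Proposition 3.1.** Let $(Z',1_{G'})$ be a copy of $(Z,1_G)$, independent of $(Z,1_G,U)$. Write $\widetilde\theta=\widetilde\theta(Z'+Z+U)$. Since $Z'\in\Theta$ on $G'$, the maximal risk is at least $E[\|\widetilde\theta-Z'\|_n^21_G1_{G'}]$. Exchanging the two copies leaves $\widetilde\theta$ unchanged. This expectation therefore equals
$$\tfrac12E\big[(\|\widetilde\theta-Z\|_n^2+\|\widetilde\theta-Z'\|_n^2)1_G1_{G'}\big]\ge\tfrac14E\big[\|Z-Z'\|_n^21_G1_{G'}\big]=\tfrac12P(G)E\big[\|Z\|_n^21_G\big].$$
The last step uses $E[Z1_G]=0$. ∎

**Proof of Theorem 3.1.** Put $\Delta_k=\widehat\theta_k-\theta_k$. A rule with threshold $h$ has $|\Delta_k|\le h+|e_k|$. Also, if $\mu\{|x|>u\}\le w/u$ for all $u>0$, then
$$\sum_k\mu_k(|x_k|\wedge a)^2=\int_0^a2u\,\mu\{|x|>u\}\,du\le2wa.\tag{5.1}$$

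(i) If $|e_k|>\lambda$, then $|\Delta_k|\le3|e_k|$. If $|e_k|\le\lambda$, then $|\Delta_k|\le3\lambda$, and moreover $\widehat\theta_k=0$ when $|\theta_k|\le\lambda$. So $|\Delta_k|\le3(|\theta_k|\wedge\lambda)$ in this case. Now apply (5.1).

(ii) By definition, $\mu\{|z|>u\}\le4W/u$ for $u>\widehat h$. By right continuity this also holds at $u=\widehat h$ if $\widehat h>0$. Since $|\widehat\theta_k|>u$ implies $|z_k|>u\vee\widehat h$, we get $\mu\{|\widehat\theta|>u\}\le4W/u$ for all $u>0$. Consequently
$$\mu\{|\Delta|>u\}\le\mu\{|\widehat\theta|>2u/3\}+\mu\{|\theta|>u/3\}\le9W/u.$$
Fix $\lambda>0$ and let $\Lambda=\lambda\vee(\widehat h/2)$. Then $|\Delta_k|\le3\Lambda$ if $|e_k|\le\Lambda$, and $|\Delta_k|\le3|e_k|$ otherwise. By (5.1),
$$\sum_k\mu_k\Delta_k^2\le54W\Lambda+9D(\lambda).$$

It remains to show that $W\widehat h/2\le D(\lambda)$ if $\widehat h>2\lambda$. In that case there are $u>2\lambda$ arbitrarily close to $\widehat h$ with
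$$4W/u<\mu\{|z|>u\}\le2W/u+\mu\{|e|>u/2\}.$$
For these $u$ we have $D(\lambda)\ge(u/2)^2\cdot2W/u=Wu/2$. Let $u\to\widehat h$. ∎

**Proof of Theorem 4.1.** There are at most $n2^{-j}$ blocks of length $2^j$. By (2.1), the first term of (4.2) is at most $C_1(1+\log_2n)/n$, and
$$\frac1n\sum_{I\in\mathcal I_n}\frac{E[d_I(\varepsilon)^21(|d_I(\varepsilon)|>\lambda)]}{|I|}\le\frac1{\lambda^2}\sum_{1\le j\le\log_2n}4^{-j}(3C_1^24^j+C_22^j)\le\frac L{\lambda^2},$$
where $L=3C_1^2\log_2n+C_2$. The choice $\lambda=(nL/C_0)^{1/3}$ proves (i). The same estimates and Theorem 3.1(i), with $2\lambda=K(n\log n)^{1/3}$, prove (ii).

For (iii), take $\lambda=n^{1/3}$ in (4.2). The block means and the blocks with $|I|>n^{2/3}$ contribute $O(n^{-2/3})$. Since $\sum_{j:\,2^j>y}2^{-j}\le2/y$, the other blocks contribute at most
$$63\sum_j2^{-j}E\big[\zeta^21(2^j\zeta^2>\lambda^2)\big]\le126\,E\zeta^4/\lambda^2.\qquad∎$$

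**A shot noise process.** All lower bounds use one construction. For $j\ge1$ and $s\in\mathbb Z$, let $\chi_{j,s}$ be $1$ on the left half of $\{s+1,\dots,s+2^j\}$, $-1$ on its right half, and $0$ elsewhere on $\mathbb Z$. Take $\tau>0$, a set of levels $\mathcal J$, and numbers $\lambda^{(j)}>0$. Put
$$\nu_j=2^{-j}\big(\tau2^{jH}/\lambda^{(j)}\big)^p,\qquad j\in\mathcal J.$$
Independently for all $(j,s)$, let $N_{j,s}$ be Poisson with mean $\nu_j$, and let $\eta_{j,s}$ be a sum of $N_{j,s}$ independent fair signs. Define the strictly stationary process
$$Z_t=\sum_{j\in\mathcal J}\sum_{s\in\mathbb Z}\lambda^{(j)}2^{-j}\eta_{j,s}\chi_{j,s}(t).\tag{5.2}$$
Unless stated otherwise, $\mathcal J$ is finite and $\lambda^{(j)}=\lambda$ for all $j$. Then
$$v:=EZ_t^2=\lambda^2\sum_{j\in\mathcal J}2^{-j}\nu_j=\tau^p\lambda^{2-p}\sum_{j\in\mathcal J}2^{j(pH-2)}.\tag{5.3}$$

Suppose that an interval $A\subseteq\{1,\dots,n\}$ satisfies
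$$8\lambda/C_0\le2^j\le|A|\quad(j\in\mathcal J),\qquad v\le\frac{C_0\lambda}{32|A|}.\tag{5.4}$$
Let $P$ be the law of $Z1_A+U$, where $U$ is independent of the counts and signs. Lemma 6.1 and Proposition 3.1 then give
$$\inf_{\widetilde m}R_n(\widetilde m,P)\ge\frac{|A|\,v}{8n}.\tag{5.5}$$

**Proof of Theorem 4.2.** Take $p=4$, $H=1/2$, $\tau^2=C_1/2$, and
$$\mathcal J(n)=\{j:\ n^{2/5}\le2^j\le n^{3/5}\},\qquad\lambda(n)=2\big(C_1^2n|\mathcal J(n)|/C_0\big)^{1/3}.$$
We have $|\mathcal J(n)|\sim(\log_2n)/5$, so $|\mathcal J(n)|\ge(\log n)/8$ for large $n$. By (5.3),
$$v=\frac{C_0\lambda(n)}{32n}=\frac1{16}\Big(\frac{C_0C_1}n\Big)^{2/3}|\mathcal J(n)|^{1/3}\ge\frac{\rho_n}{32}.\tag{5.6}$$
As $\lambda(n)=o(n^{2/5})$, condition (5.4) holds with $A=\{1,\dots,n\}$ for large $n$. Moreover,
$$\sum_{j\in\mathcal J(n)}\frac{\tau^22^j}{\lambda(n)^2}=O(n^{-1/15}).\tag{5.7}$$
So Lemma 6.3 applies with $M=C_0/8$. It provides a process $U$ such that $\varepsilon=Z+U$ satisfies (i) and (ii). Part (iii) follows from (5.5) and (5.6). ∎

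**Proof of Proposition 4.1.** (i) Let $h=Kn^{1/3}$. Use the preceding construction with the levels $\mathcal J(n)$, but with $\lambda=4h$. The estimate (5.7) remains valid, and Lemma 6.3 gives errors $\varepsilon=Z+U$ satisfying (A2). The estimator changes each $d_I(Y)$ by at most $h$. At $m_0=0$, (4.1) therefore yields
$$E\|\widehat m_n^{NL}\|_n^2\ge\frac{h^2}n\sum_{I\in\mathcal I_n}\frac{P(|d_I(\varepsilon)|\ge2h)}{|I|}.$$

Let $\chi_I=\chi_{j,s}$ with $j\in\mathcal J(n)$. For $0\le r<2^{j-3}$ we have $\sum_t\chi_{j,s}(t)\chi_{j,s+r}(t)=2^j-3r\ge2^{j-1}$. The sum of the counts $N_{j,s+r}$ over these $r$ is Poisson with mean $2^{j-3}\nu_j\le1/8$. It equals one with probability at least $2^{j-4}\nu_j$.

In that event, the corresponding terms of (5.2) contribute at least $\lambda/2=2h$ in modulus to $d_I(\varepsilon)$. The rest of $d_I(\varepsilon)$ is symmetric and independent of these terms. Hence $P(|d_I(\varepsilon)|\ge2h)\ge2^j\nu_j/32$, and the risk is at least
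$$\frac{h^2}{32}\sum_{j\in\mathcal J(n)}2^{-j}\nu_j=\frac v{512}=\frac{\tau^4|\mathcal J(n)|}{512\,\lambda^2}.$$
This is of order $n^{-2/3}\log n$.

(ii) Fix $C_0$. Take $Z$ and $U$ from the proof of Theorem 4.2, and $G$ from Lemma 6.1. Then
$$\frac{\rho_n}{64}\le E\big[\|Z\|_n^21_G\big]\le2E\big[\|\widetilde m_n(Z+U)-Z\|_n^21_G\big]+2E\|\widetilde m_n(Z+U)\|_n^2.$$
By Lemma 6.3 the law of $U$ lies in $\mathcal S$, and $\mathrm{TV}(Z)\le C_0$ on $G$. Conditioning on $(Z,1_G)$ shows that the first term on the right is $o(\rho_n)$. Since $Z+U$ satisfies (A2), the quantity in (ii) has limit inferior at least $(C_0C_1)^{2/3}/128$. As $C_0$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.3.** In this proof, constants $c,C$ depend only on $p$ and $H$. Put $a_n=\lambda_n/C_0$ and $b_n=(\lambda_n/\sigma)^{1/H}$. Substitution gives
$$r_n=\sigma^p\lambda_n^{2-p}\times\begin{cases}b_n^{pH-2},&pH>2,\\ \log n,&pH=2,\\ a_n^{pH-2},&pH<2.\end{cases}\tag{5.8}$$

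*Upper bound.* Take $\lambda=\lambda_n$ in (4.2). The first term is at most $\sigma^2n^{-1}(1+\log_2n)\max\{1,n^{2H-1}\}$. This is $o(r_n)$, because $\lambda_n$ grows at least like $n^{H/(2-H)}$ and $H/(2-H)>\max\{0,2H-1\}$. The second term equals $54r_n$. By (A3), the $L^p$ norm of $d_I(\varepsilon)$ is at most $2\sigma|I|^H$. So the third term is at most
$$C\sum_{j\ge1:\ a_n<2^j\le n}\min\big\{\sigma^22^{j(2H-2)},\ \sigma^p\lambda_n^{2-p}2^{j(pH-2)}\big\}.$$
If $pH\le2$, the second entry of the minimum and (5.8) give the bound $Cr_n$. If $pH>2$, use the second entry for $2^j\le b_n$ and the first for $2^j>b_n$. Both sums are geometric, and both are at most $Cr_n$ by (5.8) and the identity $\sigma^2b_n^{2H-2}=r_n$.

*Lower bound.* Both $a_n$ and $b_n/a_n$ tend to infinity. Among the levels with $8a_n\le2^j\le b_n$, let $\mathcal J$ consist of the largest if $pH>2$, all of them if $pH=2$, and the smallest if $pH<2$.

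These levels satisfy $2^j\le n$ for large $n$, since $b_n=o(n)$ in the first two cases and $a_n=o(n)$ in the third. If $pH=2$, then $|\mathcal J|\sim\frac{1-H}{2-H}\log_2n$.

Let $\varepsilon=Z$ with $\lambda=\lambda_n$ and $\tau=\delta\sigma$, where $0<\delta\le1$. By (5.3) and (5.8), $c\delta^pr_n\le v\le C\delta^pr_n$ for large $n$. Also $\tau2^{jH}\le\lambda$ on $\mathcal J$. If $\delta=\delta(p,H)$ is small enough, then (A3) holds by Lemma 6.2, and (5.4) holds with $A=\{1,\dots,n\}$. Now apply (5.5).

Finally, (A2)(i) and (ii) imply (A3) with $p=2$, $H=1/2$ and $\sigma^2=C_1$. For these parameters the process just constructed has one level, and $\sum_t|\operatorname{cov}(Z_s,Z_t)|\le\lambda^2\nu_j=\tau^2\le C_1$. Thus both bounds carry over. ∎

**Proof of Theorem 4.4.** (i) Let $k_0$ be large and $A_k=\{2^k+1,\dots,2^{k+1}\}$. On $A_k$, $k\ge k_0$, use the process of Theorem 4.2 for sample size $2^k$. For $t\le2^{k_0}$ use independent $N(0,C_1)$ variables. Make all these pieces independent. The resulting sequence is uncorrelated with variance $C_1$, and its fourth-order cumulants vanish.

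If $2^{k+1}\le n<2^{k+2}$, then (5.5) with $A=A_k$ gives the lower bound $\rho_{2^k}/1024$. This is at least $\rho_n/1024$ for large $n$.

(ii) Let $n_k=2^{2^k}$. The sets $\mathcal J(n_k)$ are disjoint. With $p,H,\tau$ as in the proof of Theorem 4.2, take $\mathcal J=\bigcup_{k\ge k_0}\mathcal J(n_k)$ and $\lambda^{(j)}=\lambda(n_k)$ for $j\in\mathcal J(n_k)$. By (5.7), Lemma 6.3 applies if $k_0$ is large. It gives a strictly stationary sequence $Z+U$ satisfying (A2).

For each $k\ge k_0$, this sequence is the shot noise with levels $\mathcal J(n_k)$ plus an independent process. So (5.5) and (5.6) apply at $n=n_k$.

(iii) Let $e_j=d_I(\varepsilon)$ for a dyadic block of length $2^j$. By stationarity its law depends only on $j$. Define
$$\Phi(\lambda)=\sum_{j\ge1}4^{-j}E\big[e_j^21(|e_j|>\lambda)\big],\qquad g(x)=\inf_{\lambda>0}\{C_0\lambda/x+\Phi(\lambda)\}.$$
By (2.1), $\Phi\le C_1$. By (4.2), $R_n(\widehat m_n,P)\le C_1(1+\log_2n)/n+63g(n)$. The series $\sum_nn^{-2}(1+\log_2n)^3$ converges, and $g$ is nonincreasing. It therefore suffices to prove $\int_0^Nxg(x)^3dx=O(\log N)$.

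If $g(x)>2u>0$, the choice $\lambda=ux/C_0$ shows that $\Phi(ux/C_0)>u$. Hence
$$g(x)^3=24\int_0^{g(x)/2}u^2\,du\le24\int_0^{C_1}u^2\,1\big(\Phi(ux/C_0)>u\big)\,du.$$
Put $\Lambda=C_1N/C_0$. Tonelli's theorem and the substitution $\lambda=ux/C_0$ give
$$\begin{aligned}\int_0^Nxg(x)^3dx&\le24C_0^2\int_0^{C_1}\!\int_0^\Lambda\lambda\,1(\Phi(\lambda)>u)\,d\lambda\,du=24C_0^2\int_0^\Lambda\lambda\Phi(\lambda)\,d\lambda\\&=12C_0^2\sum_{j\ge1}4^{-j}E\big[e_j^2(e_j^2\wedge\Lambda^2)\big]\\&\le12C_0^2\sum_{j\ge1}\min\{3C_1^2+C_2,\ C_1\Lambda^22^{-j}\}=O(\log N).\qquad∎\end{aligned}$$

**Proof of Proposition 4.2.** We have $\widehat\gamma-\gamma^0=(X^TX)^{-1}X^T\varepsilon$. By (2.1), each coordinate of this vector has $L^4$ norm $O(n^{-1/2})$. The sum of the entries of $X(\widehat\gamma-\gamma^0)$ over an interval $A$ thus has $L^4$ norm $O(|A|n^{-1/2})=O(|A|^{1/2})$. Hence the centered errors $\varepsilon-X(\widehat\gamma-\gamma^0)$ satisfy (A3) with $p=4$, $H=1/2$ and a $\sigma$ independent of $n$. Apply Theorem 4.3. ∎

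## 6. Auxiliary results

Throughout this section, $Z$ is the process (5.2).

**Lemma 6.1.** *Under (5.4) there is an event $G$, determined by the counts $N_{j,s}$, on which $\mathrm{TV}(Z1_A)\le C_0$, and such that*
$$P(G)\ge\tfrac12,\qquad E[Z_t1_G]=0,\qquad E[Z_t^21_G]\ge v/2\qquad(t\in A).$$

*Proof.* Let $T=\sum4\lambda2^{-j}N_{j,s}$, where the sum is over the pairs $(j,s)$ for which the support of $\chi_{j,s}$ meets $A$. Since $\mathrm{TV}(\chi_{j,s}1_A)\le4$, we have $\mathrm{TV}(Z1_A)\le T$. There are at most $2|A|$ such shifts at each level, so $ET\le8|A|v/\lambda\le C_0/4$. Hence $P(T\le C_0/2)\ge1/2$.

Put $G=\{T\le C_0\}$. Conditioning on the counts gives $E[Z_t1_G]=0$ and
$$E[Z_t^21_G]=\sum_{j,s}\lambda^24^{-j}\chi_{j,s}(t)^2\,E[N_{j,s}1_G].$$
A Poisson variable $N$ with mean $\nu$ satisfies $E[Nf(N)]=\nu Ef(N+1)$ for bounded $f$. As $4\lambda2^{-j}\le C_0/2$, each pair occurring in $T$ therefore satisfies
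$$E[N_{j,s}1_G]=\nu_j\,P(T+4\lambda2^{-j}\le C_0)\ge\nu_j/2.$$
Since $\sum_s\chi_{j,s}(t)^2=2^j$, the claim follows from (5.3). ∎

**Lemma 6.2.** *If $\tau2^{jH}\le\lambda$ for all $j\in\mathcal J$, then $E|\sum_{t\in A}Z_t|^p\le C(p,H)\,(\tau|A|^H)^p$ for every interval $A$.*

*Proof.* Write $\sum_{t\in A}Z_t=\sum_{j,s}c_{j,s}\eta_{j,s}$. Then $|c_{j,s}|\le\lambda\min\{1,|A|2^{-j}\}$. Moreover, $c_{j,s}=0$ unless the support of $\chi_{j,s}$ meets both $A$ and its complement. This leaves at most $2^{j+1}$ shifts at level $j$.

Let $q\in\{2,p\}$. Since $\nu_j\le1$, we have $E|\eta_{j,s}|^q\le EN_{j,s}^p\le C\nu_j$. The assumption gives $2^j\nu_j\le(\tau2^{jH}/\lambda)^q$. As $0<H<1$,
$$\sum_{j,s}E|c_{j,s}\eta_{j,s}|^q\le C\tau^q\sum_{j\ge1}\big(2^{jH}\min\{1,|A|2^{-j}\}\big)^q\le C(\tau|A|^H)^q.$$
The inequality of Rosenthal (1970) states that independent centered variables $X_i$ satisfy
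$$E\Big|\sum_iX_i\Big|^p\le C_p\Big\{\sum_iE|X_i|^p+\Big(\sum_iEX_i^2\Big)^{p/2}\Big\},\qquad p\ge2.$$
Applying it to the variables $c_{j,s}\eta_{j,s}$ completes the proof. ∎

The next lemma cancels the fourth-order cumulants of $Z$ at all levels at once. Orthogonality of the Haar functions keeps the added variance independent of the number of levels. Stationarity comes from randomly shifted nested blocks. This is a standard device, used for instance by Bradley and Pruss (2009) to construct tuplewise independent sequences.

**Lemma 6.3.** *Let $p=4$ and $H=1/2$. Allow $\mathcal J$ to be infinite and $\lambda^{(j)}$ to depend on $j$. Suppose that*
$$\sum_{j\in\mathcal J}\frac{\tau^22^j}{(\lambda^{(j)})^2}\le1,\qquad\lambda^{(j)}2^{-j}\le M\quad(j\in\mathcal J).$$
*Then there is a symmetric, strictly stationary process $U$, independent of the counts and signs, with the following properties.*

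*(i) $E\exp(\sum_ta_tU_t)\le\exp(\tau^2\sum_ta_t^2)$ for every finitely supported $a$.*

*(ii) The mixed moments of $Z+U$ up to order five are those of independent $N(0,2\tau^2)$ variables.*

*(iii) $Ee^{u(Z_t+U_t)}\le e^{2\tau^2u^2}$ for $|u|\le1/M$.*

*Proof.* *Step 1: the shot noise.* Here $\nu_j=\tau^42^j/(\lambda^{(j)})^4$. The cumulant generating function of $\eta_{j,s}$ is $\nu_j(\cosh u-1)$, so its second and fourth cumulants both equal $\nu_j$. For finite $\mathcal J$ it follows that
$$\sum_t|\operatorname{cov}(Z_0,Z_t)|\le\sum_{j\in\mathcal J}\nu_j(\lambda^{(j)})^2\le\tau^2.\tag{6.1}$$
Since $\cosh x-1\le x^2$ for $|x|\le1$, we also have
$$\log Ee^{uZ_t}\le u^2EZ_t^2\le\tau^2u^2,\qquad|u|\le1/M.\tag{6.2}$$
For infinite $\mathcal J$, these bounds hold for all partial sums over $j$. The series (5.2) then converges in $L^2$, and by (6.2) in every $L^q$ with $q<\infty$. Both bounds pass to the limit, as do the cumulants. Thus
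$$\operatorname{cum}(Z_{t_1},\dots,Z_{t_4})=\tau^4\sum_{j\in\mathcal J}8^{-j}\sum_{s\in\mathbb Z}\prod_{i=1}^4\chi_{j,s}(t_i).\tag{6.3}$$

*Step 2: cancelling the cumulants.* All new variables are taken independent of each other and of the counts and signs. Let $\omega_0,\omega_1,\dots$ be uniform on $\{0,1\}$, and put $S_j=\sum_{i<j}\omega_i2^i$. Then $S_j$ is uniform modulo $2^j$, and $S_{j+1}\equiv S_j\pmod{2^j}$.

Given $\omega$, the functions $2^{-j/2}\chi_{j,s}$ with $j\ge1$ and $s\equiv S_j\pmod{2^j}$ are therefore orthonormal in $\ell^2(\mathbb Z)$. They form a basis, because at each $t$ their squares sum to $\sum_{j\ge1}2^{-j}=1$.

For $j\notin\mathcal J$, let $\xi_{j,s}$ be standard normal. For $j\in\mathcal J$, let $\xi_{j,s}$ be the sum of two independent fair signs divided by $\sqrt2$, which has fourth cumulant $-1$. In both cases $\xi_{j,s}$ is symmetric, has variance one, and satisfies $Ee^{u\xi_{j,s}}\le e^{u^2/2}$. Define
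$$V_t=\tau\sum_{j\ge1}\ \sum_{s\equiv S_j\ (\mathrm{mod}\ 2^j)}\xi_{j,s}\,2^{-j/2}\chi_{j,s}(t).$$
Each level contributes one term, so the series converges in every $L^q$, also conditionally on $\omega$. A unit time shift replaces $(S_j)_j$ by $(S_j-1\bmod2^j)_j$, which has the same law. Hence $V$ is strictly stationary.

Given $\omega$, Parseval's identity shows that $V$ has covariances $\tau^21(s=t)$, and that
$$E\Big[\exp\Big(\sum_ta_tV_t\Big)\,\Big|\,\omega\Big]\le\exp\Big(\frac{\tau^2}2\sum_ta_t^2\Big).\tag{6.4}$$
The conditional means and covariances do not depend on $\omega$. So the fourth-order cumulants of $V$ are the expectations of the conditional ones. Since $P(S_j\equiv s\bmod 2^j)=2^{-j}$,
$$\operatorname{cum}(V_{t_1},\dots,V_{t_4})=-\tau^4\sum_{j\in\mathcal J}2^{-j}4^{-j}\sum_{s\in\mathbb Z}\prod_{i=1}^4\chi_{j,s}(t_i).$$
This is the negative of (6.3).

*Step 3: removing the correlations.* By (6.1), the function $\tau^21(s=t)-\operatorname{cov}(Z_s,Z_t)$ is positive semidefinite. Let $\Gamma$ be an independent centered stationary Gaussian process with this covariance, and put $U=V+\Gamma$.

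We have $\operatorname{var}(\sum_ta_t\Gamma_t)\le\tau^2\sum_ta_t^2$, which with (6.4) proves (i). The process $Z+U$ is symmetric, has covariances $2\tau^21(s=t)$, and has vanishing fourth-order cumulants. This proves (ii). Part (iii) follows from (i) and (6.2). ∎

**Proof of Lemma 4.1.** The coefficient $d_I(f)$ is a sum of $|I|/2$ differences $f_t-f_{t+|I|/2}$, each at most $\mathrm{TV}(f;I)$ in modulus. This proves the first inequality.

Let $\mathcal F=\{I\in\mathcal I_n:|d_I(f)|>u\}$. By the first inequality, $2/|I|\le\mathrm{TV}(f;I)/u$ for $I\in\mathcal F$. The minimal members of $\mathcal F$ under inclusion are disjoint, and every member contains one of them. The sum of $1/|I'|$ over all dyadic blocks $I'\supseteq I$ is at most $2/|I|$. Therefore
$$\sum_{I\in\mathcal F}\frac1{|I|}\le\sum_{I\text{ minimal}}\frac2{|I|}\le\frac1u\sum_{I\text{ minimal}}\mathrm{TV}(f;I)\le\frac{\mathrm{TV}(f)}u.\qquad∎$$
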